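# Statistical Optimality of Interpolated Kriging Tuned by Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Purpose-built estimators, such as nearest neighbors with logarithmic weights, can fit noisy data exactly and still converge at the minimax rate. For standard kernel machines in fixed dimension, the known results are negative. We show that their failure comes from holding the smoothness of the kernel fixed. We study Matérn kriging without a nugget, with variance, range and smoothness all fitted by maximum likelihood. This algorithm assumes that there is no noise and reproduces every observation. Under noise of constant variance, the likelihood drives the smoothness to zero, where the kernel becomes logarithmic. The interpolant then attains the minimax rate $n^{-2\alpha/(2\alpha+d)}$ for every Hölder exponent $\alpha<d/2$. There is no logarithmic loss, and the algorithm is not given $\alpha$, the noise level or the intrinsic dimension $d$. For $\alpha>d/2$ its squared error has exact order $n^{-1/2}$, and we find the multiplicative constant.

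## 1 Introduction

Neural networks and kernel machines often predict well after fitting noisy labels exactly (Zhang et al., 2017). Local averaging rules gave the first proofs that exact fitting is compatible with optimal rates (Belkin et al., 2018, 2019). In particular, Xing et al. (2018) weight the $k$ nearest neighbors by $\phi(t)=1-c\log t$, where $t$ is a normalized distance. Their interpolated-NN estimator has mean squared error of order at most
$$(k/n)^{2\alpha/d}+1/k. \tag{1}$$
It was proposed as a model for the algorithms used in practice. However, the singular weight is put in by hand, and $k$ must be tuned.

This paper shows that a standard algorithm finds both the logarithm and the right $k$ by itself. Given data $(X_i,Y_i)_{i=1}^n$, we study the kriging predictor
$$\widehat\eta_\theta(x)=\sum_{i=1}^n (R_\theta^{-1}y)_i\,M_\theta(x-X_i),\qquad R_\theta=\big(M_\theta(X_i-X_j)\big)_{i,j},\quad y=(Y_i)_i .$$
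Here $M_\theta$ is the Matérn kernel, and $\theta=(\nu,\ell)$ consists of its smoothness and range. The parameters are fitted by Gaussian maximum likelihood, as advocated by Stein (1999). The model has no noise term, so $\widehat\eta_\theta(X_i)=Y_i$.

Earlier theory suggests that this estimator should fail. Rakhlin and Zhai (2019) proved inconsistency for $\nu=1/2$ in odd dimensions, even with a data-dependent range. Buchholz (2022) treated every fixed $\nu\in(0,d/4)$, and Haas et al. (2023) treated Sobolev kernels of any fixed order on spheres.

The known positive results in fixed dimension use special constructions. Haas et al. (2023) add a narrow spike of tuned height to the kernel, and reach the optimal rate up to logarithms. Chhor et al. (2022) obtain adaptive rates, for all Hölder exponents, by aggregating local polynomial estimators with singular kernels. Likelihood estimation of $\nu$ in the interpolating model has been studied for noiseless data (Karvonen, 2023).

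We prove three results.

- With $\nu=1/k$, Matérn interpolation satisfies the interpolated-NN bound (1) for $\alpha<d/2$ (Theorem 4).
- Maximum likelihood selects a rate-optimal $\nu$, although its model is wrong (Theorem 5). This is the main result. To our knowledge, it is the first proof that an unmodified kernel interpolator, with its usual fitting method, is minimax optimal for noisy data in fixed dimension.
- The limit $\alpha=d/2$ is sharp. Beyond it the error is of order $n^{-1/2}$, with an explicit constant (Theorem 7).

Several ideas come from earlier work. That a rough part of a kernel can act as a ridge penalty is familiar from Liang and Rakhlin (2020), Bartlett et al. (2020) and Haas et al. (2023). The logarithmic limit of the Matérn family is the de Wijs model (Besag and Mondal, 2005). A heuristic formula of Mallinar et al. (2022) predicts the variance $2\nu\sigma^2/d$ for fixed $\nu$. For correctly specified noise, Wahba (1985) and Szabó et al. (2013) showed that likelihood tuning adapts only up to a ceiling on smoothness, and our division of the likelihood into signal and complexity terms follows theirs. The new difficulty is that the model contains no noise at all, so the likelihood must be controlled over nearly singular covariance matrices far from the truth.

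## 2 Interpolated Kriging Algorithm and Model Assumptions

Let $(X_i,Y_i)$ be iid copies of $(X,Y)$, where $X$ has law $\mu$ with compact support $\mathcal X\subset\mathbb R^D$. Put $\eta(x)=\mathbb E(Y\mid X=x)$, and write $y=f+\varepsilon$ with $f=(\eta(X_i))_i$.

For $\nu>0$, the Matérn correlation is
$$M_\theta(z)=\frac{2^{1-\nu}}{\Gamma(\nu)}\Big(\frac{|z|}{\ell}\Big)^{\nu}\mathcal K_\nu\Big(\frac{|z|}{\ell}\Big)=\frac1{\Gamma(\nu)}\int_0^\infty e^{-|z|^2/(4\ell^2t)}\,t^{\nu-1}e^{-t}\,dt, \tag{2}$$
where $\mathcal K_\nu$ is the modified Bessel function. At $\nu=0$ we use the pointwise limit $1\{z=0\}$, which makes the parameter set below compact. The algorithm takes any
$$(\widehat s^2,\widehat\theta)\in\operatorname*{argmin}_{s^2>0,\ \theta\in\Theta}\ \Big\{y^\top(s^2R_\theta)^{-1}y+\log\det(s^2R_\theta)\Big\}$$
and returns $\widehat\eta=\widehat\eta_{\widehat\theta}$. A minimizer exists when the $X_i$ are distinct and $y\ne0$.

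We use the following conditions.

**A.0 Parameter set.** $\Theta=[0,\bar\nu]\times[\ell_-,\ell_+]$, for arbitrary fixed $\bar\nu>0$ and $0<\ell_-\le\ell_+<\infty$.

**A.1 Sub-Gaussian noise.** $\mathbb E\big(\exp\{(Y-\eta(X))^2/\bar\sigma^2\}\mid X\big)\le2$ for some $\bar\sigma$.

**A.2 Smoothness.** $\eta$ extends to a function on $\mathbb R^D$ whose derivatives of order at most $\lceil\alpha\rceil-1$ are bounded by $A$. Those of top order are Hölder with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $A$.

**A.3 Intrinsic dimension.** There are $d\in(0,D]$ and $C_0$ such that, for $0<r\le1$, every ball of radius $r$ has $\mu$-mass at most $C_0r^d$, and $C_0r^{-d}$ such balls suffice to cover $\mathcal X$.

**A.4 Constant variance.** $\operatorname{Var}(Y\mid X)=\sigma^2>0$.

Condition A.3 holds for every bounded density with compact support, with no lower bound on the density and no regularity of the boundary. It also holds for bounded densities on compact $d$-dimensional submanifolds.

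Throughout, we exclude the single value $\alpha=d/2$, except when $d=D$ and $\alpha$ is an integer. Put
$$\bar\alpha=\min(\alpha,d/2),\qquad r_n=n^{-2\bar\alpha/(2\bar\alpha+d)},\qquad L=\log n .$$
For integer $d$ and $\alpha\le d/2$, $r_n$ is the minimax rate. The lower bound already holds, in probability, for Gaussian noise and the uniform design on a $d$-dimensional cube (Stone, 1982).

**Notation.** Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $D$ and the constants in the assumptions. They are uniform in $\theta$, and $n$ is large. Eigenvalues $\lambda_j$ are listed in decreasing order. We write $Sg=(g(X_i))_i$, $\|g\|_n^2=|Sg|^2/n$, $\|g\|_\mu^2=\int g^2d\mu$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. We often omit $\theta$.

By (2), $M_\theta(z)=\int e^{i\xi\cdot z}m_\theta(\xi)\,d\xi$, where
$$m_\theta(\xi)=\frac{\ell^D\,\Gamma(\nu+D/2)}{\pi^{D/2}\,\Gamma(\nu)}(1+\ell^2|\xi|^2)^{-\nu-D/2}\asymp\nu\langle\xi\rangle^{-D-2\nu}. \tag{3}$$
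The reproducing kernel Hilbert space $\mathcal H_\theta$ therefore has squared norm $\|g\|_\theta^2\asymp\nu^{-1}\|g\|^2_{H^{D/2+\nu}}$. We use two standard facts: $R=SS^*$ when $S$ acts on $\mathcal H_\theta$, and $(Sg)^\top R^{-1}Sg\le\|g\|_\theta^2$.

## 3 Main Results

We first explain the mechanism. We then bound the error for a given $\nu$, analyze the likelihood, and compute the constant for smooth $\eta$.

### 3.1 The Likelihood Makes Over-Fitting Harmless

We start with an informal account. For $z\neq0$, as $\nu\to0$,
$$M_\theta(z)/\nu\to2\mathcal K_0(|z|/\ell),$$
and the limit behaves like $-2\log|z|$ near the origin. On the other hand $M_\theta(0)=1$. Thus $R$ is close to the identity plus $\nu$ times a logarithmic kernel matrix.

In every dimension, the second term has eigenvalues of order $n\nu/j$. About $n\nu$ of them exceed one, so the estimator has the degrees of freedom of a nearest neighbor rule with $k=1/\nu$. Each such eigenvalue costs a constant in the negative log-likelihood, while unexplained signal costs about $n(n\nu)^{-2\alpha/d}$. The sum of these costs is $n$ times (1).

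To make this precise, put $\delta=n^{-1-8/d}$ and split the integral (2) as $M=K+P$. The *smooth part* $K$ comes from $t>\delta$, and the *spike* $P$ comes from $t\le\delta$. At $\nu=0$ we set $K=0$. The same letters denote the kernel matrices, so $R=K+P$.

Let $\rho=P(0)$. Directly from (2),
$$c\delta^{\nu}\le\rho\le1,\qquad \operatorname{tr}K=n(1-\rho)\lesssim n\nu L. \tag{4}$$
Since $\delta^{-1/L}$ is a constant, the spectral density of $K$ satisfies
$$m^K(\xi)=\frac{\ell^D}{\pi^{D/2}\Gamma(\nu)}\int_\delta^\infty t^{\nu+D/2-1}e^{-t(1+\ell^2|\xi|^2)}dt\lesssim\nu\langle\xi\rangle^{-D}e^{-c\delta|\xi|^2}\lesssim\nu\langle\xi\rangle^{-D-2/L}.$$
Let $\|\cdot\|_*$ be the norm of $H_*=H^{D/2+1/L}(\mathbb R^D)$, and let $\|\cdot\|_K$ be the reproducing kernel norm of $K$. Then
$$\|g\|_*^2\lesssim\nu\|g\|_K^2. \tag{5}$$
So one space, $H_*$, controls the smooth parts for all parameter values.

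### 3.2 Regression with a Given Smoothness Parameter

We need three lemmas, which are proved in the appendix. The first collects the probabilistic estimates.

Call a family of matrices or vectors *regular* if it depends on the data only through the $X_i$, is indexed by $(u,\theta)\in[n^{-C},n^C]\times\Theta$, and is $n^{C}$-bounded and $n^{C}$-Lipschitz in this index.

**Lemma 1.** *Under A.0, A.1 and A.3, the following hold with probability at least $1-Cn^{-2}$.*

*(a) The $X_i$ are $n^{-4/d}$-separated. Every dyadic cube of side $r\le1$ contains at most $C(nr^d+L)$ of them.*

*(b) $\|P-\rho I\|\le\rho ne^{-cn}$ for all $\theta$. Hence $R\succeq n^{-C}I$, and $R\succeq I/2$ if $\nu\le L^{-5}$. The families $K$, $P$, $\rho I$ and $R^{-1}$ are regular.*

*(c) For all $g\in H_*$,*
$$\big|\|g\|_n^2-\|g\|_\mu^2\big|\le L^{-1}\|g\|_\mu^2+CL^3n^{-1}\|g\|_*^2 .$$

*(d) For any fixed finite collection of regular families of matrices $W$ and vectors $w$, uniformly in the index,*
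$$\big|\varepsilon^\top W\varepsilon-\mathbb E_\varepsilon\,\varepsilon^\top W\varepsilon\big|\lesssim\|W\|_F\sqrt L+\|W\|L+1,\qquad |w^\top\varepsilon|\lesssim|w|\sqrt L+1 .$$
*Here $\mathbb E_\varepsilon$ is expectation given the $X_i$.*

Sums and products of regular families are regular. Truncating the eigenvalues of a symmetric family also preserves regularity, because it is a contraction in Frobenius norm. We work on the event of Lemma 1, with (d) applied to the finitely many families that appear below.

For a positive definite matrix $\Lambda$, define
$$\Psi(\Lambda)=\sum_j\psi(\lambda_j(\Lambda)),\qquad \psi(a)=a-1-\log a\ge0 .$$
Also put
$$B=\rho R^{-1},\qquad V=\|I-B\|_F^2,\qquad b=f^\top R^{-1}f/n .$$
The quantity $V/n$ will measure the variance, and $b$ will bound the squared bias.

**Lemma 2.** *On the event of Lemma 1, for all $\theta\in\Theta$:*

*(a) $\lambda_j(K)\lesssim\nu(n/j+L^2)$ for $j\le n$.*

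*(b) $\lambda_j(R)\gtrsim\nu n\,j^{-1-2\nu/d}$ for $j\le cn/L$.*

*(c) $\lambda_{\lceil n/2\rceil}(R)\lesssim n^{-2\nu/d}$.*

*(d) If $\nu\le L^{-5}$, then $\Psi(B)+V\lesssim n\nu+1$ and $V\ge cn\nu-1$.*

**Lemma 3.** *Under A.2 and A.3, for each $h\in[n^{-1/d},1]$ there is $g_h\in H_*$ with*
$$\sup_{\mathcal X}|g_h-\eta|\lesssim h^{\bar\alpha},\qquad \|g_h\|_*^2\lesssim h^{2\bar\alpha-d}.$$

**Theorem 4 (Interpolated Kriging Satisfies the Interpolated-NN Bound).** *Under A.0–A.3, with probability at least $1-Cn^{-2}$,*
$$\|\widehat\eta_\theta-\eta\|_\mu^2\lesssim\Big(\frac kn\Big)^{2\bar\alpha/d}+\frac1k$$
*simultaneously for all $\theta=(1/k,\ell)\in\Theta$ with $L^5\le k\le n$. If A.4 also holds and $k\le L/r_n$, then $\|\widehat\eta_\theta-\eta\|_\mu^2\gtrsim1/k$.*

*Proof.* Let $0\le\nu\le L^{-5}$. Write $\widehat\eta_\theta=g+g^{\rm sp}$, where
$$g=\sum_i(R^{-1}y)_iK(\cdot-X_i),\qquad g^{\rm sp}=\sum_i(R^{-1}y)_iP(\cdot-X_i).$$
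We have $P(z)\le e^{-c|z|^2/\delta}$, so A.3 gives $\|P(\cdot-X_i)\|_\mu^2\lesssim\delta^{d/2}\le n^{-4}$. Lemma 1(d) gives $|y|^2\lesssim n$, and $R\succeq I/2$. Hence $\|g^{\rm sp}\|_\mu\lesssim1/n$.

Next we find the error of $g$ on the sample. Since $Sg=(I-PR^{-1})y$, Lemma 1(b) shows that $Sg-f$ differs from $(I-B)\varepsilon-Bf$ by an exponentially small vector. Put $Z=|(I-B)\varepsilon-Bf|^2$. As $\|I-B\|\le1$, Lemma 1(d) gives
$$Z=|Bf|^2+\mathbb E_\varepsilon|(I-B)\varepsilon|^2+O\Big(\sqrt{L(V+|Bf|^2)}+L\Big). \tag{6}$$
The expectation is $O(V)$, and it equals $\sigma^2V$ under A.4. Also $|Bf|^2\le2nb$.

To pass from the sample to $\mu$, we bound $\|g\|_*$. The matrix $W=R^{-1}KR^{-1}$ satisfies $0\preceq W\preceq R^{-1}\preceq2I$, and $\operatorname{tr}W\lesssim n\nu L$ by (4). By (5) and Lemma 1(d),
$$\|g\|_*^2\lesssim\nu\,y^\top Wy\lesssim\nu(nb+n\nu L+L).$$
Take $h=n^{-1/d}$ in Lemma 3, and put $e_n=L^3n^{-2\bar\alpha/d}$. Note that $e_n=o(r_n/L)$. Lemma 1(c) applied to $g-g_h$, with the triangle inequality, gives
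$$\|\widehat\eta_\theta-\eta\|_\mu=\big(1+O(1/L)\big)\sqrt{Z/n}+O\Big(\sqrt{\nu L^3b+\nu/L+e_n}\Big). \tag{7}$$
Combining (6), (7) and Lemma 2(d),
$$\|\widehat\eta_\theta-\eta\|_\mu^2\lesssim b+\nu+e_n\qquad\text{whenever }\nu\le L^{-5}. \tag{8}$$

It remains to bound $b$. For $\nu\ge1/n$, take $h=(n\nu)^{-1/d}$ in Lemma 3. Since $\nu\le1/L$, we have $\|g_h\|_\theta^2\lesssim\nu^{-1}\|g_h\|_*^2$. Therefore
$$b\le\frac2n\|g_h\|_\theta^2+\frac4n|f-Sg_h|^2\lesssim\frac{h^{2\bar\alpha-d}}{n\nu}+h^{2\bar\alpha}\lesssim(n\nu)^{-2\bar\alpha/d}. \tag{9}$$
The upper bound follows, because $(k/n)^{2\bar\alpha/d}+1/k\ge r_n\ge e_n$.

Under A.4, (6) and Lemma 2(d) give $Z\ge cn\nu-CL$. If $\nu\ge r_n/L$, then $b\lesssim Lr_n$ by (9), so the last term of (7) is $o(\sqrt\nu)$. This proves the lower bound. ∎

**Remark 1.** The upper bound does not use A.4, so it covers binary labels. For $\alpha\le d/2$ and $k\asymp1/r_n$, the classifier $1\{\widehat\eta_\theta\ge1/2\}$ has excess risk at most $2\|\widehat\eta_\theta-\eta\|_\mu\lesssim n^{-\alpha/(2\alpha+d)}$. This is the minimax rate without a margin condition (Audibert and Tsybakov, 2007).

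### 3.3 Regression with Maximum Likelihood

**Theorem 5 (Rate-Optimality of Interpolated Kriging).** *Under A.0–A.4, with probability at least $1-Cn^{-2}$, every maximum likelihood estimate satisfies*
$$\|\widehat\eta-\eta\|_\mu^2\le Cr_n,\qquad \widehat\nu\le Cr_n,\qquad (\widehat s^2-\sigma^2)^2\le Cr_n .$$
*In particular, $\widehat\eta$ attains the rate $n^{-2\alpha/(2\alpha+d)}$ for every $\alpha<d/2$. When $d=D\ge2$, it attains this rate for every $\alpha\in(0,1]$.*

*Proof.* Dividing $y$ by $\sigma$ does not change $\widehat\theta$, so assume $\sigma=1$. Put $u=s^{-2}$ and $\Lambda=uR^{-1}$. The algorithm minimizes
$$Q(u,\theta)=y^\top\Lambda y-\log\det\Lambda-|\varepsilon|^2 ,$$
since the last term does not depend on the parameters.

By Lemma 1, $|y|^2\asymp n$ and $n^{-C}I\preceq R\preceq nI$. As $1/\widehat u=y^\top R_{\widehat\theta}^{-1}y/n$, we may restrict $u$ to $[n^{-C},n^C]$. On this range $\log\|\Lambda\|\lesssim L$.

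*Step 1: a uniform bound on the likelihood.* The eigenvalues of $\Lambda$ may be polynomially large, which prevents direct use of concentration. Let $\Lambda'$ be $\Lambda$ with its eigenvalues truncated at $\tau=C_1L$. Choose $C_1$ so large that $\tau\ge8$ and $\log\|\Lambda\|\le\psi(\tau)/2$ for all $(u,\theta)$. Each truncated eigenvalue then lowers the log-determinant by at most $\psi(\tau)/2$. Hence
$$y^\top\Lambda y\ge y^\top\Lambda'y,\qquad \log\det\Lambda\le\log\det\Lambda'+\tfrac12\Psi(\Lambda'). \tag{10}$$
Define
$$U=f^\top\Lambda'f+\Psi(\Lambda'),\qquad N=2f^\top\Lambda'\varepsilon+\varepsilon^\top(\Lambda'-I)\varepsilon-\operatorname{tr}(\Lambda'-I).$$
Expanding $y=f+\varepsilon$ gives
$$y^\top\Lambda'y-\log\det\Lambda'-|\varepsilon|^2=U+N.$$
By A.4, $\mathbb E_\varepsilon N=0$.

We have $|\Lambda'f|^2\le\tau U$. Also $(a-1)^2\le2\max(a,1)\psi(a)$ for $a>0$, so $\|\Lambda'-I\|_F^2\le2\tau U$. Lemma 1(d) now gives, uniformly in $(u,\theta)$,
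$$|N|\lesssim L\sqrt U+L^2. \tag{11}$$
By (10), $Q\ge U/2+N\ge U/4-CL^2$. If $\Lambda'=\Lambda$, then also $Q=U+N\le2U+CL^2$.

Compare the minimizer with $\theta=(r_n,\ell_+)$ and $u=\rho$. There $\Lambda'=\Lambda=B$, and $U\lesssim nr_n$ by (9) and Lemma 2(d). At the minimizer, therefore,
$$f^\top\Lambda'f+\Psi(\Lambda')\lesssim nr_n. \tag{12}$$
In the rest of the proof, all quantities are evaluated at the minimizer.

*Step 2: the fitted smoothness is small.* Let $a_j=\widehat u/\lambda_j(R)$. The function $\psi$ is bounded away from zero outside $(1/2,2)$, so (12) gives
$$\#\{j:a_j\notin(1/2,2)\}\lesssim nr_n=o(n/L). \tag{13}$$
If $\widehat u\ge2\lambda_{\lceil n/2\rceil}(R)$, then half of the $a_j$ are at least $2$, contrary to (13). Lemma 2(c) thus gives $\widehat u\lesssim n^{-2\widehat\nu/d}$.

Suppose $\widehat\nu>0$. By Lemma 2(b),
$$a_j\lesssim\frac1{\widehat\nu}\Big(\frac jn\Big)^{1+2\widehat\nu/d}\le\frac{j}{n\widehat\nu}\qquad(j\le cn/L).$$
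So $a_j\le1/2$ for all $j\le cn\min(\widehat\nu,1/L)$. By (13), $\widehat\nu\lesssim r_n$.

*Step 3: the fitted bias is small.* We now have $\widehat\nu\le L^{-5}$, so $R\succeq I/2$. Since $\operatorname{tr}R=n$, at least half of the eigenvalues of $R$ lie in $[1/2,2]$. By (13), one of these has $a_j\in(1/2,2)$. Hence $\widehat u\in[1/4,4]$, $\|\Lambda\|\le8$ and $\Lambda'=\Lambda$.

It follows from (12) that $b\lesssim r_n$. The bound (8) is uniform in $\theta$, so it gives $\|\widehat\eta-\eta\|_\mu^2\lesssim r_n$.

*Step 4: the fitted variance.* By (12), $\|\Lambda-I\|_F^2\le16\Psi(\Lambda)\lesssim nr_n$. By Lemma 2(d), $\|B-I\|_F^2\lesssim nr_n$, and so $\|B\|_F\gtrsim\sqrt n$. Since $\Lambda-B=(\widehat u/\rho-1)B$, we obtain $|\widehat u/\rho-1|\lesssim\sqrt{r_n}$. Finally, $1-\rho\lesssim r_nL$ by (4). Thus $|\widehat s^2-1|\lesssim\sqrt{r_n}$. ∎

Kriging also reports a predictive variance,
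$$\widehat\sigma^2(x)=\widehat s^2\big(1-M_x^\top R_{\widehat\theta}^{-1}M_x\big),\qquad M_x=\big(M_{\widehat\theta}(x-X_i)\big)_i .$$
It vanishes at the training points. At a typical test point, it recovers the noise that the model omits.

**Corollary 6.** *On the event of Theorem 5, $(\widehat\sigma^2(x)-\sigma^2)^2\le Cr_n$ for all $x$ outside a set of $\mu$-measure at most $Cn^{-3}$. For Gaussian noise, the usual kriging prediction intervals for a new response therefore have asymptotically nominal coverage.*

*Proof.* Remove the balls of radius $n^{-4/d}$ around the $X_i$. By A.3, they have total mass at most $Cn^{-3}$. For any other $x$, the estimate in Lemma 1(b) applies to the $n+1$ points $x,X_1,\dots,X_n$. The Schur complement $1-M_x^\top R^{-1}M_x$ is at least the smallest eigenvalue of their kernel matrix. It thus lies in $[\rho(1-ne^{-cn}),1]$. Now apply (4) and Theorem 5. ∎

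**Remark 2.** Clipping $\widehat\eta$ at $\pm\max(L,\max_i|Y_i|)$ preserves interpolation, and does not increase the error once $L\ge A$. By Cauchy–Schwarz, the exceptional event then contributes $O(L^2/n)$ to the expected loss. The clipped estimator therefore has mean squared error $O(r_n)$.

### 3.4 The Multiplicative Constant

For $\alpha>d/2$, Theorem 5 gives the rate $n^{-1/2}$. We show that this rate is exact. When $d=D$, put $c_d=(4\pi)^{d/2}\Gamma(d/2)$ and
$$\mathcal E(g)=c_d^{-1}\big\|(\ell_+^{-2}-\Delta)^{d/4}g\big\|_{L^2(\mathbb R^d)}^2,\qquad E=\min\{\mathcal E(g):g\in H^{d/2},\ g=\eta\ \ \mu\text{-a.e.}\}.$$
In this case $\mu$ has a bounded density $q$, so the constraint set is closed and affine. It contains a smooth cutoff of the extension in A.2. The minimum therefore exists, and it is positive if $\|\eta\|_\mu>0$.

**Theorem 7 (Exact Error for Smooth Regression Functions).** *Fix a distribution satisfying A.0–A.4 with $\alpha>d/2$ and $\|\eta\|_\mu>0$. With probability tending to one, $\widehat\nu$ and $\|\widehat\eta-\eta\|_\mu^2$ both lie between positive constant multiples of $n^{-1/2}$. If $d=D$, then in probability*
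$$\sqrt n\,\widehat\nu\to\frac1\sigma\sqrt{\frac{dE}2},\qquad \sqrt n\,\|\widehat\eta-\eta\|_\mu^2\to\sigma\sqrt{\frac{2E}d}.$$

*Proof.* Assume again that $\sigma=1$. Constants may now depend on the distribution, and limits are in probability. At $\widehat\theta$, Step 3 above, Lemma 2(a) and the law of large numbers give
$$n^{-1/2}\gtrsim b\ge\frac{|f|^2}{n\lambda_1(R)}\gtrsim\frac1{1+n\widehat\nu}.$$
Hence $\widehat\nu\asymp n^{-1/2}$, and the first claim follows from Theorem 4.

Now let $d=D$. The estimates below are uniform over $\nu\asymp n^{-1/2}$ and $\ell\in[\ell_-,\ell_+]$. Put $\gamma_\ell(\xi)=(2\pi)^{-d}c_d(\ell^{-2}+|\xi|^2)^{-d/2}$. The formulas for $m_\theta$ and $m^K$ show that
$$m^K\le m_\theta\le(1+o(1))\nu\gamma_\ell\ \text{ on }\mathbb R^d,\qquad m^K\ge(1-o(1))\nu\gamma_\ell\ \text{ on }\{|\xi|\le n^{2/d}\}. \tag{14}$$

*Step 1: the complexity term.* We use the eigenvalue asymptotics of Widom (1963). For bounded, compactly supported $q\ge0$ and $a>0$, they state that
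$$j\,\lambda_j\big(q^{1/2}(a-\Delta)^{-d/2}q^{1/2}\big)\to(2\pi)^{-d}\operatorname{vol}\{|\xi|\le1\}\int q .$$
Thus $T_\ell=c_d\,q^{1/2}(\ell^{-2}-\Delta)^{-d/2}q^{1/2}$ satisfies $j\lambda_j(T_\ell)\to2/d$. The convergence is uniform in $\ell$, because $T_{\ell_-}\preceq T_\ell\preceq T_{\ell_+}$.

On the Hilbert space of the kernel $K$, the form $\|g\|_n^2$ has eigenvalues $\lambda_j(K)/n$. The form $\|g\|_\mu^2$ has the eigenvalues of the integral operator of $K$ on $L^2(\mu)$. By (14), these are $(1+o(1))\nu\lambda_j(T_\ell)+O(\nu n^{-2})$. Lemma 1(c), (5) and the min–max principle give
$$\lambda_j(K)=(1+o(1))\,n\nu\lambda_j(T_\ell)+O(\nu L^3).$$

Put $J=2n\nu/d$, and write the eigenvalues of $B$ as $\rho/\lambda_j(R)=1/(1+v_j)$. Then $v_j\sim J/j$ when $j/J$ stays in a compact subset of $(0,\infty)$. The summands of $V$ and $\Psi(B)$ are $O(\min(v_j^2,|v_j|^{1/2}))$. By Lemma 2(a), for small fixed $a$, the indices outside $[aJ,J/a]$ contribute $O(\sqrt a\,J)+o(J)$. Riemann sums therefore give
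$$V\sim J\int_0^\infty\frac{dt}{(1+t)^2}=J,\qquad \Psi(B)\sim J\int_0^\infty\Big\{\log\Big(1+\frac1t\Big)-\frac1{1+t}\Big\}dt=J. \tag{15}$$

At the minimizer, $\Lambda=wB$ with $|w-1|\lesssim n^{-1/4}$, by Step 4 of the previous proof. Also $|\operatorname{tr}B-n|\lesssim n\nu L$ by (4). Hence
$$\Psi(\Lambda)=\Psi(B)+n\psi(w)+(w-1)(\operatorname{tr}B-n)\ge2n\widehat\nu/d-o(\sqrt n). \tag{16}$$

*Step 2: the signal term.* Put $g_f=\sum_i(R^{-1}f)_iK(\cdot-X_i)$. Since $R=K+P$,
$$f^\top R^{-1}f=\|g_f\|_K^2+(1+o(1))|Bf|^2 .$$
The proof of (8), with $\varepsilon=0$, shows that $\|g_f-\eta\|_\mu\to0$. By weak compactness in $H^{d/2}$,
$$\inf\{\mathcal E(g):\|g-\eta\|_\mu\le t\}\to E\qquad\text{as }t\to0 .$$
By (14) and $\gamma_\ell\le\gamma_{\ell_+}$, we have $\mathcal E(g_f)\le(1+o(1))\nu\|g_f\|_K^2$. Since $|Bf|^2=O(\sqrt n)$ by (9), it follows that
$$f^\top R^{-1}f\ge E/\nu+|Bf|^2-o(\sqrt n). \tag{17}$$

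For a matching upper bound at $\ell=\ell_+$, take the minimizer defining $E$ and remove its frequencies above $n^{2/d}$. The resulting function $g^\circ$ satisfies $\|g^\circ-\eta\|_\mu^2\lesssim n^{-2}$, so $|f-Sg^\circ|\to0$ by Markov's inequality. By (14), $\|g^\circ\|_\theta^2\le(1+o(1))E/\nu$. Thus
$$f^\top R^{-1}f\le E/\nu+o(\sqrt n)\qquad\text{when }\ell=\ell_+. \tag{18}$$

*Step 3: comparison.* Compare the minimizer with $\theta=(\nu_0,\ell_+)$ and $u=\rho$, where $\nu_0=\sqrt{dE/(2n)}$. At both points $Q=U+N$, with $N=o(\sqrt n)$ by (11), and $u\to1$. Equations (15)–(18) give
$$\frac E{\widehat\nu}+\frac{2n\widehat\nu}d+|B_{\widehat\theta}f|^2\le\frac E{\nu_0}+\frac{2n\nu_0}d+o(\sqrt n).$$
The function $t\mapsto E/t+2t/d$ has its unique minimum at $\sqrt n\,\nu_0$. Hence $\widehat\nu\sim\nu_0$ and $|B_{\widehat\theta}f|^2=o(\sqrt n)$. Finally, (6), (7) and (15) give $\|\widehat\eta-\eta\|_\mu^2\sim2\widehat\nu/d$. Restoring $\sigma$ completes the proof. ∎

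**Remark 3.** The constant depends on the design only through the set where its density is positive. For smooth $\eta$, the squared bias is negligible next to the variance. The fitted interpolator thus favors bias reduction, which is the explanation of over-fitting proposed by Xing et al. (2018).

## 4 Conclusion and Discussion

Matérn interpolation with smoothness $1/k$ obeys the error bound of nearest neighbors with logarithmic weights, and maximum likelihood finds a rate-optimal $k$ for $\alpha<d/2$. Optimal over-fitting in fixed dimension therefore occurs in a standard algorithm, with no added spike, ridge term or validation sample. The result includes data on unknown submanifolds, because the eigenvalues of the logarithmic kernel decay like $1/j$ in every dimension.

Three questions remain open. First, our likelihood analysis uses constant variance to center the term $N$, and we make no claim for heteroscedastic noise. Cross-validation is a natural alternative there, and it might also pass the ceiling $\alpha=d/2$. Second, we have not obtained fast classification rates under a margin condition, which would call for pointwise control of the bias. Third, we keep $\ell$ in a compact interval and $\nu$ bounded above. It would be of interest to remove these restrictions.

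## Appendix A: Proof of Lemma 1

(a) By A.3, some pair lies within distance $n^{-4/d}$ with probability at most $C_0n^{-2}$.

At most $Cr^{-d}$ dyadic cubes of side $r$ meet $\mathcal X$, and each has mass $O(r^d)$. Bernstein's inequality and a union bound give the count for the $O(n)$ such cubes with $r\ge n^{-1/d}$. Every smaller cube that meets $\mathcal X$ lies in one of these with $nr^d=O(1)$.

(b) For $i\ne j$,
$$0\le P_{ij}\le\rho\exp\{-|X_i-X_j|^2/(4\ell^2\delta)\}\le\rho e^{-cn}.$$
This bounds $\|P-\rho I\|$. The lower bounds on $R$ follow from $R\succeq P$ and (4).

Write $1/\Gamma(\nu)=\nu/\Gamma(1+\nu)$ and differentiate under the integral sign. The entries of $K$, including $1-\rho$, have derivatives $O(L^2)$ in $\theta$. So do the off-diagonal entries of $P$, whose integrands and their derivatives carry a factor $O(e^{-cn\delta/t})$. Regularity of $R^{-1}$ then follows from $R\succeq n^{-C}I$.

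(c) We use the following consequence of the operator Bernstein inequality (Minsker, 2017). Suppose a separable reproducing kernel Hilbert space has kernel bounded by $\kappa$, and let $t\in(0,1]$. Then, with probability at least $1-Cn^{-2}$, all its elements satisfy
$$\big|\|g\|_n^2-\|g\|_\mu^2\big|\le t\|g\|_\mu^2+\frac{C\kappa L}{tn}\|g\|^2 .$$

To derive it, let $\Sigma$ be the second moment operator of the feature map, and put $\lambda=C_2\kappa L/(t^2n)$. After multiplication by $(\Sigma+\lambda)^{-1/2}$, the features have squared norm at most $\kappa/\lambda\le n$, and their second moment operator is at most $I$. Their empirical second moment deviates from it by more than $t$ in operator norm with probability at most $Cn\exp(-cnt^2\lambda/\kappa)$. This is $O(n^{-2})$ for large $C_2$.

For $H_*$ we have $\kappa\asymp\int\langle\xi\rangle^{-D-2/L}d\xi\lesssim L$. Take $t=1/L$.

(d) Given the $X_i$, the $\varepsilon_i$ are independent, centered and uniformly sub-Gaussian. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that
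$$\mathbb P_\varepsilon\Big(|\varepsilon^\top W\varepsilon-\mathbb E_\varepsilon\varepsilon^\top W\varepsilon|>C(\|W\|_F\sqrt t+\|W\|t)\Big)\le2e^{-t}.$$
Likewise, $|w^\top\varepsilon|\le C|w|\sqrt t$ except with probability $2e^{-t}$.

Apply these bounds on an $n^{-C_3}$-net of the index set, which has polynomial size, with $t$ a large multiple of $L$. For large $C_3$, the Lipschitz property and $|\varepsilon|^2\lesssim n$ extend them to all indices, with additive error $O(1)$. ∎

## Appendix B: Proof of Lemma 2

The case $\nu=0$ is immediate, so let $\nu>0$. Fix an integer $p>D/2+\bar\nu+1$. For a cube $\mathcal Q$ of side $r$, let $\Pi_{\mathcal Q}$ be the $L^2(\mathcal Q)$ projection onto polynomials of degree less than $p$. The rescaled Sobolev and Bramble–Hilbert inequalities give
$$\sup_{\mathcal Q}|g|^2\lesssim r^{-D}\int_{\mathcal Q}\big(|g|^2+r^{2p}|\nabla^pg|^2\big),\qquad \sup_{\mathcal Q}|g-\Pi_{\mathcal Q}g|^2\lesssim r^{2p-D}\int_{\mathcal Q}|\nabla^pg|^2. \tag{19}$$

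For dyadic $h\le1$, let $g^{\rm low}$ be the part of $g$ with frequencies $|\xi|\le1/h$. Define $(F_hg)_i=(\Pi_{\mathcal Q}g^{\rm low})(X_i)$, where $\mathcal Q$ is the dyadic cube of side $h$ containing $X_i$. By A.3, $F_h$ has rank at most $Ch^{-d}$.

(a) Sum the second inequality of (19) over cubes, and use Lemma 1(a) and Plancherel's identity. This gives
$$|Sg^{\rm low}-F_hg|^2\lesssim(nh^d+L)\,h^{2p-D}\|\nabla^pg^{\rm low}\|_{L^2}^2\lesssim(nh^d+L)\|g^{\rm low}\|_*^2 .$$
For dyadic $r\le h$, let $g^{(r)}$ be the part of $g$ with $1/r<|\xi|\le2/r$. The first inequality of (19) gives, in the same way,
$$|Sg^{(r)}|^2\lesssim(nr^d+L)\,r^{-D}\|g^{(r)}\|_{L^2}^2\lesssim(nr^d+L)\,r^{2/L}\|g^{(r)}\|_*^2 .$$

These parts are orthogonal in $H_*$, and $\sum_r(nr^d+L)r^{2/L}\lesssim nh^d+L^2$. By Cauchy–Schwarz, $S-F_h$ has squared operator norm $O(nh^d+L^2)$ on $H_*$.

Choose $h^{-d}\asymp j$ so that $F_h$ has rank less than $j$. Then the $j$th squared singular value of $S$ on $H_*$ is $O(n/j+L^2)$. For bounded $j$, take $h=1$, omit $F_h$, and apply the first inequality of (19) to $g^{\rm low}$. By (5), $\lambda_j(K)$ is at most $C\nu$ times this squared singular value.

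(b) Let $nh^d\ge L$. At most $Ch^{-d}$ cubes of side $h$ contain sample points, and each contains at most $Cnh^d$. Hence at least $ch^{-d}$ cubes contain at least $cnh^d$ points each. After keeping a fixed fraction, we may assume that their concentric doubles are disjoint.

On each double place a rescaled copy of one smooth bump that equals $1$ on the cube. A combination $g$ of these bumps, with coefficient vector $a$, satisfies $|Sg|^2\gtrsim nh^d|a|^2$. It also satisfies $\|g\|_{H^s}^2\lesssim h^{D-2s}|a|^2$ for $s=0$ and $s=p$, and hence for $0\le s\le p$ by interpolation. Therefore
$$|Sg|^2\gtrsim\nu nh^{d+2\nu}\|g\|_\theta^2$$
on a space of dimension at least $ch^{-d}$. For $j\le cn/L$, choose $h^{-d}\asymp j$ so that this dimension is at least $j$. The min–max principle gives (b).

(c) Choose $h\asymp n^{-1/d}$ so that $F_h$ has rank at most $n/4$. If $\|g\|_\theta\le1$, then Cauchy–Schwarz and (3) give the pointwise bounds
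$$|g-g^{\rm low}|^2\le\int_{|\xi|>1/h}m_\theta\lesssim h^{2\nu},\qquad |\nabla^pg^{\rm low}|^2\lesssim\int_{|\xi|\le1/h}|\xi|^{2p}m_\theta\lesssim h^{2\nu-2p}.$$
By (19), each coordinate of $S-F_h$ is a functional on $\mathcal H_\theta$ with squared norm $O(h^{2\nu})$. Thus
$$\sum_{j>n/4}\lambda_j(R)\le\|S-F_h\|_{\rm HS}^2\lesssim nh^{2\nu},$$
which implies (c).

(d) Write $\rho/\lambda_j(R)=1/(1+v_j)$. By Lemma 1(b), $v_j=\lambda_j(K)/\rho+O(ne^{-cn})$, and $\rho\ge1/2$ by (4). The summands of $V$ and $\Psi(B)$ are
$$\frac{v_j^2}{(1+v_j)^2}\qquad\text{and}\qquad\log(1+v_j)-\frac{v_j}{1+v_j}.$$
Both are $O(\min(v_j^2,|v_j|^{1/2}))$. By (a),
$$V+\Psi(B)\lesssim\sum_{j}\min\Big\{\Big(\frac{n\nu}j\Big)^2,\Big(\frac{n\nu}j\Big)^{1/2}\Big\}+n\nu^2L^4+1\lesssim n\nu+1 .$$
By (b), $\lambda_j(R)\ge2$ for $j\le cn\nu$. Each such $j$ contributes at least $1/4$ to $V$. ∎

## Appendix C: Proof of Lemma 3

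Let $\zeta\in C_c^\infty(\mathbb R^D)$ have integral one and vanishing moments of orders $1,\dots,\lceil\alpha\rceil$. Let $\eta_j$ be the convolution of $\eta$ with $2^{jD}\zeta(2^j\cdot)$. Put $\varphi_0=\eta_0$ and $\varphi_j=\eta_j-\eta_{j-1}$. Taylor's formula and A.2 give, for each fixed integer $s\ge0$,
$$|\eta-\eta_j|\lesssim2^{-j\alpha},\qquad |\nabla^s\varphi_j|\lesssim2^{j(s-\alpha)}.$$

Let $\chi_j$ be a smooth cutoff that equals one on $\mathcal X$, is supported within distance $2^{-j}$ of it, and satisfies $|\nabla^s\chi_j|\lesssim2^{js}$. By A.3, its support has volume $O(2^{-j(D-d)})$. Hence
$$\|\chi_j\varphi_j\|_{H^s}\lesssim2^{j(s-\alpha-(D-d)/2)}$$
for integers $s$, and by interpolation for real $s$ in any bounded range of $[0,\infty)$.

For $2^j\le1/h\le n^{1/d}$ we have $2^{j/L}\lesssim1$. Therefore $\|\chi_j\varphi_j\|_*\lesssim2^{j(d/2-\alpha)}$. Put
$$g_h=\sum_{j\ge0:\ 2^j\le1/h}\chi_j\varphi_j .$$
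On $\mathcal X$ the sum telescopes, so $|g_h-\eta|\lesssim h^\alpha$ there. If $\alpha\ne d/2$, the geometric series gives $\|g_h\|_*\lesssim h^{\bar\alpha-d/2}$.

In the remaining case, $d=D$ and $\alpha=d/2$ is an integer. Then $\chi_0\eta$ is bounded in $H^{D/2}$ and in the Hölder class of order $\alpha$. Let $g_h$ be its convolution with $h^{-D}\zeta(\cdot/h)$. We have $|g_h-\eta|\lesssim h^\alpha$ on $\mathcal X$, and
$$\|g_h\|_*\lesssim h^{-1/L}\|\chi_0\eta\|_{H^{D/2}}\lesssim1 .\qquad\blacksquare$$
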